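# The Price of the Horizon in Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame-skipping is often credited with making reinforcement learning easier by shortening the task horizon. In this paper, we determine what the horizon costs a learner that uses linear function approximation. We consider episodic and discounted linear MDPs with $k$ features, values in $[0,1]$, and expected episode length at most $H$. We show that the number of episodes needed to find an $\epsilon$-optimal policy is
$$\widetilde\Theta\left(\frac{k^2}{\epsilon^2}+\frac{k^2\log H}{\epsilon}\right),$$
where the hidden factors are logarithmic in $k$, $1/\epsilon$ and $\log H$. Tabular tasks are known to be learnable with no dependence on $H$. Our lower bound shows that this is impossible with linear features, even with two actions and eight features. Our upper bound, attained by a computationally inefficient algorithm, has the optimal dependence on $k$ and confines the horizon to an additive term. Hence a shorter horizon does help an optimal learner, but only logarithmically, and only at accuracies coarser than about $1/\log H$.

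## 1 Introduction

The designer of an agent usually gets to choose how often it acts. An episode of a game can be divided into a hundred decisions or a million, with no change in the score at stake. In reinforcement learning (RL), the common way to coarsen this division is *frame-skipping*: the agent senses state once every $d$ steps and repeats its action in between [2]. Large values of $d$ can markedly improve the policies that are learned [3].

Kalyanakrishnan *et al.* [1] propose an explanation. They bound the value lost to repetition by a "price of inertia", and argue that under function approximation this loss can be recovered because the horizon shrinks. Their argument takes the learner's output as given and compares upper bounds. It leaves open the underlying question: *how much harder does a long horizon make learning?*

Jiang and Agarwal [7] put this question in a precise form. Normalise the total reward to $1$, count episodes, and ask how the count grows with the horizon $H$. For tabular tasks it need not grow at all [10–12]. With linear features, the known guarantees carry powers of $\log H$, and for linear MDPs also high powers of the number of features $k$ [15–17]. To our knowledge, no lower bound under this normalisation has been shown to grow with $H$ at fixed $k$ when the dynamics are stationary.

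In this paper, we answer the question for episodic and discounted linear MDPs. Let $N^\star$ be the number of episodes needed to find an $\epsilon$-optimal policy with probability $1-\delta$. For $k\ge4$, $\epsilon\le1/16$ and $\delta\le1/10$, we prove
$$c\left(\frac{k^2}{\epsilon^2}+\frac{k^2\log(1+H/k^2)}{\epsilon}\right)\le N^\star\le C\left(\frac{k^2\iota^2}{\epsilon^2}+\frac{k^2\iota\log H}{\epsilon}\right),\qquad \iota\asymp\log\frac{k\log(eH)}{\epsilon\delta}.$$
The two sides differ by a factor of $O(\iota^2)$ over the whole range of parameters.

We review related work in Section 2 and define the problem in Section 3. In Section 4, we construct a two-state task that forces the $\log H$ term. In Section 5, we present an algorithm that matches this bound. We draw the consequences for frame-skipping in Section 6 and conclude in Section 7.

## 2 Literature Survey

The frame-skip can be fixed in advance [2, 3] or chosen by the agent as it acts [4]. Metelli *et al.* [5] bound the loss from repeating actions under Lipschitz conditions, and Tallec *et al.* [6] show that Q-learning degenerates as the time step vanishes. These studies, like [1], concern particular policies or algorithms. Our concern is with what any algorithm can achieve.

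In the tabular setting, Wang *et al.* [8] and Zhang *et al.* [9] reduce the dependence on $H$ to logarithms. Li *et al.* [10] remove it, and Zhang *et al.* [11] do so with polynomially many episodes. Zhou *et al.* [12] obtain $\widetilde O(|S||A|/\epsilon^2+|S|^8|A|^3/\epsilon)$, with no $H$ in the hidden factors. Chen [13] shows that tabular tasks are slightly harder than contextual bandits, by a factor that grows with $|S|$.

For linear MDPs [14], Zhang *et al.* [15] prove regret $\widetilde O(k^{5.5}\sqrt N+k^{6.5})$ over $N$ episodes of fixed length. Chen *et al.* [16] prove regret of order $k^{3.5}\sqrt N$ for shortest-path problems. These rates correspond to $k^{11}/\epsilon^2$ and $k^7/\epsilon^2$ episodes, multiplied by powers of the logarithm of the horizon. Both algorithms are computationally inefficient, as is ours. For the different class of linear *mixture* MDPs, Zhou and Gu [17] obtain regret $\widetilde O(k\sqrt N+k^2)$, again with hidden powers of $\log H$. If the dynamics may change at every step, the optimal dependence on $H$ is polynomial [18], but then the number of unknowns grows with $H$.

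Our proofs draw on several earlier ideas.

- Eliminating value functions by their average Bellman errors, and counting rounds by a volume argument, is due to Jiang *et al.* [19]; see also Du *et al.* [20].
- A preliminary stage of exploration is used to remove $\log H$ in tabular tasks [10, 11]. Wagenmaker *et al.* [21] exploit small exploration values to explore linear MDPs cheaply.
- Geometric forgetting in a design matrix is used for non-stationary bandits [22].
- The tabular analysis in [12] bounds the total variance of a rounding error linearly in its size. Our Lemma 5 rests on an estimate of this kind.
- Summing a Fisher-information bound over time is familiar from dynamic pricing [23]. The $k^2/\epsilon^2$ term of our lower bound is the standard one for linear bandits [21, 24].

## 3 Problem Definition

### 3.1 Background: linear MDPs

An MDP $M=(S,A,R,T)$ has finite sets of states $S$ and actions $A$, whose sizes do not enter our bounds. Episodes begin in a known state $s_0$. Taking action $a$ in state $s$ yields a random reward $r\in[0,1]$ with mean $R(s,a)$. The next state is $s'\in S$ with probability $T(s,a,s')$, and is a terminal state $\bot$ with the remaining probability. Functions on $S$ are taken to be $0$ at $\bot$. When the pair $(s,a)$ is clear, we write $Pf=\sum_{s'}T(s,a,s')f(s')$.

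The value $V^\pi(s)$ is the expected total reward of policy $\pi$ from $s$. The optimal value and action value functions are $V^\star$ and $Q^\star$. We make three assumptions.

- **Horizon.** From every state and under every policy, the expected number of steps is at most $H$.
- **Normalisation.** $V^\star(s)\le1$ for all $s$.
- **Linearity** [14]. There are known features $\phi(s,a)\in\mathbb R^k$ and unknown vectors $\theta,\mu(s')\in\mathbb R^k$ such that $R(s,a)=\phi(s,a)\cdot\theta$ and $T(s,a,s')=\phi(s,a)\cdot\mu(s')$.

A task with discount factor $\gamma$ is the special case in which the episode is ended with probability $1-\gamma$ after each step, so that $H=1/(1-\gamma)$. A random start state can be modelled with one extra feature.

### 3.2 Learning and frame-skipping

**Learning problem.** An agent plays at most $N$ episodes and then outputs a policy $\hat\pi$, which may be randomised and history-dependent. It must ensure $V^{\hat\pi}(s_0)\ge V^\star(s_0)-\epsilon$ with probability at least $1-\delta$, on every MDP that satisfies the assumptions with the given features. Let $N^\star(k,H,\epsilon,\delta)$ be the least $N$ for which this is possible for all $S$, $A$ and $\phi$. Throughout, $\epsilon\le1/16$ and $\delta\le1/10$.

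**Frame-skipping.** Repeating each action $d$ times, or until termination, induces an MDP $M_d$ whose reward is the $d$-step return [1]. An agent that skips frames, with a fixed or an adaptive $d$, is in particular an agent for $M$. Lower bounds on $N^\star$ therefore apply to it.

## 4 A Lower Bound on Learning

### 4.1 The tuning task

Imagine a machine with $m$ dials whose correct setting $z\in[0,1]^m$ is unknown. The machine must run for a long time to finish its job, and a wrong setting can break it at any step.

Fix $q\le1/4$ and let $K=\lceil q^{-1/2}\rceil$. The actions are the points of the grid $\{(i-\frac12)/K:1\le i\le K\}^m$. From $s_0$, every action leads to a working state $x$ with probability $4\epsilon$, and otherwise to $\bot$. We call a step at $x$ a *trial*. A trial with action $a$ has three possible outcomes.

- *Success*, with probability $q$: the episode ends with reward $1$.
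- *Failure*, with probability $\lambda_z(a)=\|a-z\|^2/(4m)\le1/4$: the episode ends with reward $0$.
- Otherwise the agent stays at $x$, with reward $0$.

This is a linear MDP with $k=m+3$. One feature indicates $s_0$, and the others equal $(1,a,\|a\|^2)$ at $x$. Its horizon is at most $1/q$. The grid point nearest to $z$ has $\lambda_z\le q/16$, so $V^\star(x)\ge3/4$. Since a constant action is optimal, action-repetition loses no value on this task.

Each trial carries a bounded amount of information about $z$. Consequently the chance of failure cannot fall faster than $m^2/t$.

**Lemma 1.** *Let $z$ be uniform on $[0,1]^m$. Let the action $a_t$ of the $t$-th trial depend only on earlier outcomes and on randomness independent of $z$. Then for $t\ge m^2$,*
$$\Pr\left\{\lambda_z(a_t)\ge\frac{m^2}{8000\,t}\right\}\ge\frac13.$$

*Proof.* Fix the independent randomness. Let $\psi_z$ be the vector of square roots of the probabilities of all outcome sequences of the first $t-1$ trials. It is Lipschitz in $z$, and smooth off the grid. For one trial, $\|\nabla_z\sqrt{\lambda_z}\|^2=1/(4m)$, and
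$$\|\nabla_z\sqrt{1-q-\lambda_z}\|^2=\frac{\lambda_z}{1-q-\lambda_z}\cdot\frac1{4m}\le\frac1{4m}.$$
The square-root vector of one trial has unit length, so it is orthogonal to its derivatives. Cross terms between trials therefore vanish, and
$$\sum_{i=1}^m\|\partial_i\psi_z\|^2\le\frac t{2m}.$$

Choose $h\in[m/(7\sqrt t),\,m/(5\sqrt t)]$ such that $1/h$ is an even integer. Obtain $z^{(i)}$ from $z$ by adding $h$ to $z_i$ if $\lfloor z_i/h\rfloor$ is even, and subtracting $h$ otherwise. This map preserves the uniform distribution. Cauchy–Schwarz along the segment from $z$ to $z^{(i)}$ gives
$$\mathbb E\|\psi_z-\psi_{z^{(i)}}\|^2\le2h^2\,\mathbb E\|\partial_i\psi_z\|^2.$$
The total variation distance between the two laws is at most $\|\psi_z-\psi_{z^{(i)}}\|$. Its average over $z$ and $i$ is thus at most $h\sqrt t/m\le1/5$.

The $i$-th coordinate of $a_t$ is at distance at least $h/2$ from $z_i$ or from $z_i^{(i)}$. Hence the expected fraction of coordinates in which $a_t$ errs by at least $h/2$ is at least $\frac12(1-\frac15)=\frac25$. This fraction is then at least $1/10$ with probability at least $1/3$. In that case $\lambda_z(a_t)\ge h^2/160\ge m^2/(8000t)$. ∎

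### 4.2 The cost of a long horizon

Each failure uses up an episode. Summing Lemma 1 over $t$ gives the logarithm.

**Theorem 2.** *There is an absolute constant $c>0$ such that for $k\ge4$ and $H\ge1$,*
$$N^\star(k,H,\epsilon,\delta)\ge c\left(\frac{k^2}{\epsilon^2}+\frac{k^2\log(1+H/k^2)}{\epsilon}\right).$$

*Proof.* Appendix C shows that $N^\star=\Omega(k^2/\epsilon^2)$ already for $H=1$. It thus suffices to prove the second term when $H/k^2$ exceeds a large absolute constant.

Take the tuning task with $m=k-3$, $q=1/H$ and uniform $z$. Suppose an agent solves the learning problem in $N$ episodes. Let it learn, and thereafter run its output policy in fresh episodes indefinitely. Consider the first $n=\lfloor1/q\rfloor$ trials of this combined process, and define
$$W=\sum_{t=1}^n\lambda_z(a_t),\qquad \Xi=\sum_{t=m^2}^n\frac{m^2}{8000\,t}\ge\frac{m^2}{8000}\log\frac n{m^2}.$$
The sum $\sum_{t=m^2}^n\min\{\lambda_z(a_t),m^2/(8000t)\}$ is at most $\Xi$, and by Lemma 1 its mean is at least $\Xi/3$. Therefore
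$$\Pr\{W\ge\Xi/6\}\ge1/5.\tag{1}$$

Write $W=W_1+W_2$ for the contributions during and after learning. The expectation of each part is the expected number of failures in it. An episode reaches $x$ with probability $4\epsilon$ and has at most one failure, so $\mathbb EW_1\le4\epsilon N$.

Now condition on $z$ and on a learning history whose output is $\epsilon$-optimal. Each later episode that reaches $x$ succeeds with probability at least $3/4-1/4=1/2$. Let $J$ be the number of these episodes begun before the $n$-th trial is over. Their expected number of successes is at most $qn+1\le2$, since only the last can extend beyond that trial. By Wald's identity, $\mathbb EJ\le4$. So the conditional expectation of $W_2$ is at most $4$.

Markov's inequality and (1) give $1/5\le\delta+6(4\epsilon N+4)/\Xi$. Hence $4\epsilon N+4\ge\Xi/60$. When $H/k^2$ is large enough, $\Xi\ge480$, and so $N\ge\Xi/(480\epsilon)$. ∎

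The same proof, with $q=3/H$, applies when episodes are stopped after exactly $H$ steps. The outcome probabilities are also linear in $(1,z,\|z\|^2)$ with known coefficients, so the task can be written as a linear mixture MDP. Some dependence on $H$ is therefore unavoidable in the settings of [15] and [17] too.

The tuning task has many actions. The next result, proved in Appendix D, shows that growth with $H$ does not rely on them.

**Proposition 3.** *For all $H$ above an absolute constant, there are linear MDPs with two actions, eight features and horizon at most $H$ on which learning requires $\Omega(\epsilon^{-1}\log H)$ episodes.*

## 5 A Matching Algorithm

Our algorithm proceeds in rounds. Each round tests candidate value functions against fresh episodes and shrinks an ellipsoid that contains their Bellman errors. An error of $1/H$ per step can matter, so about $k\log H$ rounds may be needed. At accuracy $\epsilon$, a round would cost about $k/\epsilon^2$ episodes. A direct union bound over candidates would bring in another factor of $\log H$.

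We avoid these costs in three ways.

1. A first stage shrinks the ellipsoid using exploration problems whose value is only $\epsilon$. Their variance is $O(\epsilon)$, so a round takes about $k/\epsilon$ episodes. Only $\widetilde O(k)$ expensive rounds then remain.
2. Old rounds are forgotten geometrically, so noise accumulates over $O(k)$ rounds.
3. Nearby surviving candidates have nearly the same noise, however long the episodes are. A grid of candidates with polynomial resolution in $k$, $1/\epsilon$ and $\iota$ therefore suffices for the union bound.

Throughout this section,
$$\iota=C_0\log\frac{k\log(eH)}{\epsilon\delta},$$
where $C_0$ is a sufficiently large absolute constant. We write $\|u\|_\Lambda=\sqrt{u^\top\Lambda u}$.

### 5.1 Candidates

We may assume that the features span $\mathbb R^k$. Choose $k$ feature vectors with the largest absolute determinant, and change coordinates to make them the standard basis. By Cramer's rule, every feature vector now has $\|\phi\|_\infty\le1$.

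A *candidate* is a triple $c=(\alpha,v,w)$ with $\alpha\in\{0,\epsilon,1\}$, $\|v\|^2\le8k$, and $0\le\phi(s,a)\cdot w\le1$ for all $(s,a)$. In particular $w\in[0,1]^k$. The number $\alpha$ scales the true reward, and $|\phi\cdot v|$ serves as an exploration reward. Define
$$V_c(s)=\min\Big\{1,\ \max_a\big(|\phi(s,a)\cdot v|+\phi(s,a)\cdot w\big)\Big\},$$
and let $\pi_c$ choose a maximising action. The temporal difference error of $c$ on a transition $(s,a,r,s')$ is
$$D_c=\alpha r+V_c(s')-\phi(s,a)\cdot w\in[-1,2].$$
By linearity, its mean given $(s,a)$ is $\phi(s,a)\cdot u_c$, where
$$u_c=\alpha\theta+\sum_{s'}\mu(s')V_c(s')-w.$$
The standard basis vectors are features, so $\|u_c\|^2\le4k$. We call $c$ *exact* if $u_c=0$. For example, if $Q^\star=\phi\cdot w^\star$, then $(1,0,w^\star)$ and $(\epsilon,0,\epsilon w^\star)$ are exact.

**Lemma 4.** *Let $g(y)=3y-y^2$. For every candidate $c$ and pair $(s,a)$,*
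$$PV_c\le V_c(s)+|\phi\cdot u_c|,\tag{2}$$
*and the conditional variances of $D_c$ and of $V_c(s')$ are both at most*
$$b_c:=g(V_c(s))-Pg(V_c)+3|\phi\cdot u_c|.$$

*Proof.* Put $y=\alpha r+V_c(s')$. Then $PV_c\le\mathbb Ey=\phi\cdot w+\phi\cdot u_c$, and $\phi\cdot w\le V_c(s)$. This proves (2).

The function $g$ is concave, and is increasing and $3$-Lipschitz on $[0,1]$. By (2), $\operatorname{Var}V_c(s')=g(PV_c)-Pg(V_c)\le b_c$. Next, $y^2\le V_c(s')^2+3\alpha r$, which gives $\operatorname{Var}y\le g(\mathbb Ey)-Pg(V_c)$. By concavity,
$$g(\mathbb Ey)\le g(\phi\cdot w)+3|\phi\cdot u_c|\le g(V_c(s))+3|\phi\cdot u_c|.\qquad∎$$

### 5.2 The two stages

Both stages run the same loop, with rounds numbered from $1$. Round $t$ begins with a set $\mathcal C_t$ of candidates and a positive definite matrix $\Lambda_t$. Let $\mathcal C^\circ$ and $\Lambda^\circ$ denote their values when Stage 1 ends. The stages differ as follows.

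| | Stage 1 | Stage 2 |
|---|---|---|
| Scale $p$ | $\epsilon$ | $1$ |
| $\mathcal C_1$ | candidates with $\alpha\in\{0,\epsilon\}$ and $V_c(s_0)\le\epsilon$ | candidates $(1,0,w)$ with $(\epsilon,0,\epsilon w)\in\mathcal C^\circ$ |
| $\Lambda_1$ | $I/(8k)$ | $\epsilon^2\Lambda^\circ/2$ |
| Length $\ell(\phi)$ in round $t$ | $\lVert\phi\rVert_{\Lambda_t^{-1}}$ | $\lVert\phi\rVert_{(\Lambda^\circ)^{-1}}$ |
| Choice of $c_t\in\mathcal C_t$ | any $c=(0,v,w)$ with $\lVert v\rVert_{\Lambda_t}\le1$ and $V_c(s_0)=\epsilon$ | a maximiser of $V_c(s_0)$ |

The sets involved are compact, and choices are made lexicographically. In each stage, set
$$\rho=1-\frac1{2k},\qquad n=\left\lceil\frac{10^6\,pk\iota}{\epsilon^2}\right\rceil,\qquad\beta=16\sqrt{npk\iota}.$$
Note that $np\ge10^6k\iota$, and that $V_c(s_0)\le p$ on $\mathcal C_1$. Round $t$ has five steps.

1. **Choose.** Pick $c_t=(\alpha_t,v_t,w_t)$ as in the table. Stage 1 ends if no choice exists.

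2. **Play.** Run $\pi_{c_t}$ for $n$ episodes, and give each step a weight $\omega$. Within an episode, $\omega=1$ as long as the running sum of $\ell(\phi)$, including the current step, is at most $k$. If the sum first exceeds $k$ at step $\tau$, we say the episode is *cut*. Step $\tau$ then gets the weight in $[0,1)$ that makes $\sum\omega\,\ell(\phi)=k$, and later steps get weight $0$.

3. **Summarise.** Consider $k+2$ sign functions $\sigma(\phi)$: the constant $+1$, the sign of $\phi\cdot v_t$, and the signs of the $k$ coordinates of $\Lambda_t^{-1/2}\phi$. Summing over all steps of the round, form
$$X_t^\sigma=\sum\omega\,\sigma(\phi)\phi,\qquad Y_t^\sigma(c)=\sum\omega\,\sigma(\phi)D_c,\qquad G_t(c)=\sum\omega^2D_c^2.$$
Let $X_t$ and $Y_t$ correspond to a $\sigma$ that maximises $\|X_t^\sigma\|_{\Lambda_t^{-1}}$. Write $Y_t^+$ for the constant sign.

4. **Stop.** In Stage 2, if $Y_t^+(c_t)>-n\epsilon$, output $\pi_{c_t}$.

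5. **Update.** Set
$$\mathcal C_{t+1}=\Big\{c\in\mathcal C_t:\ G_t(c)\le8np,\ \ \sum_{j\le t}\rho^{t-j}Y_j(c)^2\le\beta^2\Big\},$$
$$\Lambda_{t+1}=\Lambda_1+\frac1{8\beta^2}\sum_{j\le t}\rho^{t-j}X_jX_j^\top.$$

The weight and signs of a step are known before its outcome. Hence, for a fixed candidate, the *noise*
$$Z_t^\sigma(c)=Y_t^\sigma(c)-X_t^\sigma\cdot u_c$$
is a sum of martingale differences. We use three martingale inequalities, (A1)–(A3), collected in Appendix A.

We also use a telescoping bound. For $F\ge0$ and any episode $s_0,s_1,\dots$,
$$F(s_0)-\|F\|_\infty\mathbf 1\{\text{cut}\}\le\sum_h\omega_h\big(F(s_h)-F(s_{h+1})\big)\le F(s_0).\tag{3}$$
Indeed, the sum equals $F(s_0)$ if the episode is not cut, and equals $F(s_0)-(1-\omega_\tau)F(s_\tau)-\omega_\tau F(s_{\tau+1})$ if it is.

### 5.3 Soundness of elimination

Call round $t$ *sound* if

- every exact candidate of $\mathcal C_1$ belongs to $\mathcal C_t$, and
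- $\|u_c\|_{\Lambda_t}\le1$ for every $c\in\mathcal C_t$.

Soundness is determined before the round is played. In a sound round of either stage, each $c\in\mathcal C_t$ satisfies $|\phi\cdot u_c|\le2\ell(\phi)/\epsilon$. So in every episode,
$$\sum\omega\,|\phi\cdot u_c|\le2k/\epsilon.\tag{4}$$

Let $\eta_0=\epsilon/(10^7nk^3\iota^2)$. For each $\alpha$, divide the range of $(v,w)$ into cubes of side $\eta_0/(2k)$, which we call *cells*. There are at most $3(13k^{3/2}/\eta_0)^{2k}\le e^{k\iota}$ cells. Their side can be far larger than $1/H$. Even so, the following lemma, proved in Appendix B, shows that the noise hardly varies within a cell.

**Lemma 5.** *Given that round $t$ is sound, with probability at least $1-e^{-\iota}$, for all $\sigma$ and all $c,c'\in\mathcal C_t$ in a common cell,*
$$|Z_t^\sigma(c)-Z_t^\sigma(c')|\le1\quad\text{and}\quad\big|\sqrt{G_t(c)}-\sqrt{G_t(c')}\big|\le1.$$

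**Lemma 6.** *Suppose a stage begins with $\|u_c\|_{\Lambda_1}^2\le1/2$ for all $c\in\mathcal C_1$. For every $\bar t$, with probability at least $1-3\bar te^{-\iota}$, all its rounds up to $\bar t+1$ are sound.*

*Proof.* For each $t\le\bar t$ we discard three events, each of probability at most $e^{-\iota}$. The first is that round $t$ is sound but the conclusion of Lemma 5 fails.

*Squared errors of exact candidates.* From each cell that contains an exact member of $\mathcal C_t$, select one such member $c$ before the round. By Lemma 4 and telescoping, the expected sum of $D_c^2$ over the rest of an episode, from state $s$, is at most $g(V_c(s))\le2$. From $s_0$ it is at most $3p$. Applying (A3) with $\kappa=4$ to each episode gives
$$\mathbb E\,e^{G_t(c)/16}\le(1+3p/8)^n.$$
Outside a second event, all the selected candidates therefore satisfy
$$G_t(c)\le6np+32k\iota\le7np.\tag{5}$$

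*Accumulated noise.* Fix a cell. Before each round $j$, select a member $\bar c_j$ of $\mathcal C_j$ in the cell, and define
$$\zeta_j=\mathbf 1\{G_j(\bar c_j)\le9np\}\cdot\frac{\min\{\max_\sigma Z_j^\sigma(\bar c_j)^2,\ (np)^2\}}{72np}.$$
Set $\zeta_j=0$ if there is no such member or the round is not played. For $0<y\le np$, (A2) with $\lambda=\pm y/(18np)$ gives, conditionally on the past,
$$\Pr\{|Z_j^\sigma(\bar c_j)|\ge y,\ G_j(\bar c_j)\le9np\}\le2e^{-y^2/(36np)}.$$
Thus $\Pr\{\zeta_j\ge y\}\le2(k+2)e^{-2y}$ for all $y>0$, and the conditional mean of $e^{\zeta_j}$ is at most $2k+5$. Since $\sum_{j\le t}\rho^{t-j}\le2k$, Jensen's inequality and iterated conditioning yield
$$\mathbb E\exp\Big(\sum_{j\le t}\rho^{t-j}\zeta_j\Big)\le(2k+5)^{2k}\le e^{k\iota}.$$
Outside a third event, every cell satisfies
$$\sum_{j\le t}\rho^{t-j}\zeta_j\le3k\iota.\tag{6}$$

*Induction.* Round $1$ is sound. Suppose rounds $1,\dots,t$ are sound, and take $c\in\mathcal C_t$ with $G_t(c)\le8np$. For every $j\le t$ we then have $c\in\mathcal C_j$ and $G_j(c)\le8np$. By Lemma 5, the selected members of its cell have $G_j(\bar c_j)\le9np$.

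By (6) at round $j$, we have $\zeta_j\le3k\iota<np/72$. The truncation in $\zeta_j$ is therefore inactive, and $\max_\sigma Z_j^\sigma(\bar c_j)^2=72np\,\zeta_j$. Now (6) and Lemma 5 give
$$\Big(\sum_{j\le t}\rho^{t-j}\big(Y_j(c)-X_j\cdot u_c\big)^2\Big)^{1/2}\le\sqrt{216\,npk\iota}+\sqrt{2k}\le\beta.\tag{7}$$

If $c\in\mathcal C_t$ is exact, then $G_t(c)\le8np$ by (5) and Lemma 5, and (7) shows that $c\in\mathcal C_{t+1}$. If $c$ is any member of $\mathcal C_{t+1}$, then (7) gives $\sum_{j\le t}\rho^{t-j}(X_j\cdot u_c)^2\le4\beta^2$. Hence $\|u_c\|_{\Lambda_{t+1}}^2\le\frac12+\frac12$, and round $t+1$ is sound. ∎

### 5.4 Progress of each round

Forgetting can halve the determinant of $\Lambda_t$ in one round. We show that the new data more than make up for it.

**Lemma 7.** *Given that round $t$ is sound, with probability at least $1-2e^{-\iota}$, either the stage ends in this round or $\det\Lambda_{t+1}\ge2\det\Lambda_t$.*

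*Proof.* Write $c=c_t$ and $L=\|X_t\|_{\Lambda_t^{-1}}$. The $k$ coordinate signs give
$$\sum\omega\,|\phi\cdot u_c|\le\sum\omega\,\|\phi\|_{\Lambda_t^{-1}}\le\sum\omega\,\|\Lambda_t^{-1/2}\phi\|_1\le kL.\tag{8}$$

We first bound the noise of $c$. By (3) and (8),
$$\sum\omega b_c\le3np+3kL+\sum\omega\big(g(V_c(s'))-Pg(V_c)\big).$$
The terms of the last sum are martingale differences, with conditional variances at most $9\omega b_c$ by Lemma 4. By (A1) with $\lambda=1/18$, that sum is at most $\frac12\sum\omega b_c+18\iota$, except with probability $e^{-\iota}$. Thus
$$\sum\omega b_c\le6np+6kL+36\iota.$$
Apply (A1) again, now to $-Z_t^+(c)$ with $\lambda=\epsilon/(24pk)$. Except with a further probability $e^{-\iota}$,
$$-Z_t^+(c)\le\frac{n\epsilon}4+\frac L4+\frac{26pk\iota}\epsilon\le\frac{n\epsilon}2+\frac L4.$$
Since $|X_t^+\cdot u_c|\le L$, we obtain
$$-Y_t^+(c)\le\frac{n\epsilon}2+\frac{5L}4.\tag{9}$$

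In Stage 1, the actions of $\pi_c$ satisfy $-D_c\ge V_c(s)-V_c(s')-|\phi\cdot v_t|$. The sign of $\phi\cdot v_t$ gives $\sum\omega|\phi\cdot v_t|\le L$. Each cut episode contributes $k$ to the second sum in (8), so at most $L$ episodes are cut. By (3), $-Y_t^+(c)\ge n\epsilon-2L$.

In Stage 2, $-Y_t^+(c)\ge n\epsilon$ unless the stage ends.

In both cases (9) implies $L\ge n\epsilon/7$, and so $L^2\ge24\beta^2$ by the choice of $n$. Finally, $\Lambda_{t+1}\succeq\rho\big(\Lambda_t+X_tX_t^\top/(8\beta^2)\big)$. Therefore
$$\frac{\det\Lambda_{t+1}}{\det\Lambda_t}\ge\rho^k\Big(1+\frac{L^2}{8\beta^2}\Big)\ge\frac12\cdot4.\qquad∎$$

### 5.5 Analysis of the algorithm

The purpose of Stage 1 is to ensure that little is lost by cutting episodes in Stage 2.

**Lemma 8.** *Suppose Stage 1 ends in a sound round. Then under any policy, an episode has $\sum\|\phi\|_{(\Lambda^\circ)^{-1}}>k$ with probability at most $24\epsilon$.*

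*Proof.* For $\|v\|_{\Lambda^\circ}\le1$, let $U_v:S\to[0,1]$ solve
$$U_v(s)=\min\{1,\ \max_a(|\phi\cdot v|+PU_v)\}.$$
The right-hand side is a $(1-1/H)$-contraction in the max norm weighted by the largest expected episode length from each state. So $U_v$ is unique and continuous in $v$, and $U_0=0$. The triple $(0,v,\sum_{s'}\mu(s')U_v(s'))$ is an exact candidate with value function $U_v$.

Suppose $U_v(s_0)\ge\epsilon$. Scaling $v$ down would give an exact candidate with value exactly $\epsilon$. By soundness it would belong to $\mathcal C^\circ$, and Stage 1 would not have ended. Hence $U_v(s_0)<\epsilon$.

By Jensen's inequality, $\min\{1,\sum_{j<h}|\phi_j\cdot v|+U_v(s_h)\}$ is a supermartingale in $h$ under any policy. Writing $F_v=\sum_h|\phi_h\cdot v|$, we get
$$\mathbb E\min\{1,F_v\}\le\epsilon.\tag{10}$$

Now let $v=(\Lambda^\circ)^{-1/2}\xi/\sqrt k$, with $\xi$ uniform on $\{-1,1\}^k$. Fix an episode with $B=\sum_h\|\phi_h\|_{(\Lambda^\circ)^{-1}}>k$. Khintchine's inequality gives $\mathbb E_\xi F_v\ge B/\sqrt{2k}\ge2/3$, and Minkowski's gives $\mathbb E_\xi F_v^2\le B^2/k$. By the Paley–Zygmund inequality, $F_v\ge1/3$ with probability at least $1/8$. So $\mathbb E_\xi\min\{1,F_v\}\ge1/24$ on every such episode. Averaging (10) over $\xi$ completes the proof. ∎

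We can now prove our main result.

**Theorem 9.** *There is an absolute constant $C$ such that for all $k\ge1$ and $H\ge1$,*
$$N^\star(k,H,\epsilon,\delta)\le C\left(\frac{k^2\iota^2}{\epsilon^2}+\frac{k^2\iota\log H}{\epsilon}\right).$$

*Proof.* Consider the first $\bar t=\lfloor\delta e^\iota/14\rfloor$ rounds of each stage. Lemmas 6 and 7 discard five events per round, each of probability at most $e^{-\iota}$. We discard two more.

- The round contains more than $nHe^\iota$ steps. This has probability at most $e^{-\iota}$ by Markov's inequality.
- In Stage 2, the average over the round of the per-episode quantity $E=\text{total reward}+\mathbf 1\{\text{cut}\}$ exceeds its mean by $\epsilon$.

For the last event, (A3) with $\kappa=1$ gives $\mathbb E\,e^{E/4}\le2$. Hence $\mathbb E\,e^{\lambda(E-\mathbb EE)}\le e^{35\lambda^2}$ for $0\le\lambda\le1/8$, and the event has probability at most $e^{-n\epsilon^2/140}\le e^{-\iota}$. The total probability discarded is at most $14\bar te^{-\iota}\le\delta$.

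In either stage,
$$\Lambda_t\preceq\Big(1+2k\max_{j<t}\|X_j\|^2_{\Lambda_1^{-1}}\Big)\Lambda_1.$$
By Lemma 7, the number of rounds, among those considered, that do not end the stage is at most
$$k\log_2\Big(1+2k\max_j\|X_j\|^2_{\Lambda_1^{-1}}\Big).\tag{11}$$

*Stage 1.* Since $\|u_c\|^2\le4k$, the hypothesis of Lemma 6 holds. Each $X_j$ has $\|X_j\|_{\Lambda_1^{-1}}\le3knHe^\iota$. So (11) is $O(k(\iota+\log H))$, which is less than $\bar t$ when $C_0$ is large. The stage ends in a sound round, after $O(k^2\iota(\iota+\log H)/\epsilon)$ episodes.

*Stage 2.* We have $u_{(\epsilon,0,\epsilon w)}=\epsilon\,u_{(1,0,w)}$. Soundness at the end of Stage 1 thus gives the hypothesis of Lemma 6, and also shows that $(1,0,w^\star)\in\mathcal C_1$. The weights ensure $\|X_j\|_{\Lambda_1^{-1}}\le2nk/\epsilon$. So (11) is $O(k\iota)$, again less than $\bar t$. The stage ends after $O(k^2\iota^2/\epsilon^2)$ episodes.

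*The output.* Let $c$ be the candidate chosen in the last round $t$. Since $(1,0,w^\star)$ survives, $V_c(s_0)\ge V^\star(s_0)$. Along $\pi_c$ we have $D_c=r+V_c(s')-V_c(s)$. The stopping rule and (3) give
$$-n\epsilon<Y_t^+(c)\le\sum_{\text{episodes}}E-nV^\star(s_0).$$
By Lemma 8, the mean of $E$ is at most $V^{\pi_c}(s_0)+24\epsilon$. Hence $V^{\pi_c}(s_0)\ge V^\star(s_0)-26\epsilon$.

The theorem follows by running the algorithm with $\epsilon/26$, and aborting if it exceeds the stated number of episodes or runs out of candidates in Stage 2. ∎

## 6 Control with Frame-skipping

We return to the trade-off proposed in [1]. Suppose that, as is usual in practice, the agent keeps a separate weight vector for each action. That is, $\phi(s,a)=e_a\otimes\chi(s)$ for state features $\chi$, where $e_a$ indicates the action.

**Corollary 10.** *Suppose the features have this form and $d$-step returns lie in $[0,1]$. Using*
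$$C\left(\frac{k^2\iota^2}{\epsilon^2}+\frac{k^2\iota\log(1+H/d)}{\epsilon}\right)$$
*episodes, for an absolute constant $C$, an agent with frame-skip $d$ finds a policy $\hat\pi$ such that with probability at least $1-\delta$,*
$$V_M^\star(s_0)-V_M^{\hat\pi}(s_0)\le\|V_M^\star-V_{M_d}^\star\|_\infty+\epsilon.$$

*Proof.* For each action $a$, the reward vector $R^a$ and the columns of the transition matrix $T^a$ lie in the span of the coordinates of $\chi$. So do $\sum_{j<d}(T^a)^jR^a$ and the columns of $(T^a)^d$. Hence $M_d$ is linear with the same features. Its horizon is at most $1+H/d$, and its values are at most $1$. Apply Theorem 9 to $M_d$. ∎

The first term of the loss is the one that [1] bounds by the price of inertia. The gain to be set against it is the reduction of $\log H$ to $\log(1+H/d)$. Some such term must be present, since the tasks of Proposition 3 have features of this form.

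Our results also limit the gain. The algorithm of Theorem 9 skips no frames, while Theorem 2 applies to every frame-skipping scheme. So for approaching $V_M^\star$, no such scheme improves the worst-case number of episodes by more than a factor of $O(\iota^2)$. Moreover, once $\epsilon\le1/\log H$, tasks of horizon $H$ are within that factor of tasks that last a single step.

## 7 Conclusion

In this paper, we determine the sample complexity of episodic and discounted linear MDPs in the dimension, the accuracy and the horizon, up to a factor of $O(\iota^2)$. A long horizon has an unavoidable cost that is absent in the tabular setting. The cost is additive and logarithmic. When the features are exact, any larger worst-case benefit from frame-skipping must come from the limitations of a particular learning algorithm.

Several questions remain. Our algorithm is not computationally efficient, and we do not bound its regret during learning. The upper bound assumes exact linearity, and does not cover episodes with a fixed deadline, whose optimal policies depend on the time remaining. Finally, with a constant number of actions, we do not know whether the coefficient of $\log H$ is as large as $k^2$.

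## References

1. S. Kalyanakrishnan, S. Aravindan, V. Bagdawat, V. Bhatt, H. Goka, A. Gupta, K. Krishna, and V. Piratla. An analysis of frame-skipping in reinforcement learning. arXiv:2102.03718, 2021.
2. V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.
3. A. Braylan, M. Hollenbeck, E. Meyerson, and R. Miikkulainen. Frame skip is a powerful parameter for learning to play Atari. *AAAI Workshops*, 2015.
4. S. Sharma, A. S. Lakshminarayanan, and B. Ravindran. Learning to repeat: Fine grained action repetition for deep reinforcement learning. *ICLR*, 2017.
5. A. M. Metelli, F. Mazzolini, L. Bisi, L. Sabbioni, and M. Restelli. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
6. C. Tallec, L. Blier, and Y. Ollivier. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.
7. N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
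8. R. Wang, S. S. Du, L. F. Yang, and S. M. Kakade. Is long horizon RL more difficult than short horizon RL? *NeurIPS*, 2020.
9. Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
10. Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
11. Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
12. R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
13. Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
14. C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
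15. Z. Zhang, J. D. Lee, Y. Chen, and S. S. Du. Horizon-free regret for linear Markov decision processes. *ICLR*, 2024.
16. L. Chen, R. Jain, and H. Luo. Improved no-regret algorithms for stochastic shortest path with linear MDP. *ICML*, 2022.
17. D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.
18. J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.
19. N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
20. S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
21. A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
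22. Y. Russac, C. Vernade, and O. Cappé. Weighted linear bandits for non-stationary environments. *NeurIPS*, 2019.
23. N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.
24. V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

## A Martingale Inequalities

The following facts are standard. The first is a form of Freedman's inequality, and the third a form of Khasminskii's lemma. Let $(x_i)$ be an adapted sequence with almost surely finitely many nonzero terms. Let $\mathbb E_i$ and $\operatorname{Var}_i$ be conditional on the history before $x_i$.

**(A1)** If $\mathbb E_ix_i=0$ and $|x_i|\le1/\lambda$, then with probability at least $1-e^{-y}$,
$$\sum x_i\le\lambda\sum\operatorname{Var}_ix_i+y/\lambda.$$

**(A2)** If $|\lambda x_i|\le1/2$, then
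$$\mathbb E\exp\Big(\lambda\sum(x_i-\mathbb E_ix_i)-\lambda^2\sum x_i^2\Big)\le1.$$

**(A3)** If $0\le x_i\le\kappa$ and $\mathbb E_i\sum_{j\ge i}x_j\le\kappa$ for all $i$, then
$$\mathbb E\exp\Big(\frac1{4\kappa}\sum x_i\Big)\le1+\frac1{2\kappa}\,\mathbb E\sum x_i\le\frac32.$$

*Proof.* By Fatou's lemma, it suffices to bound the exponential moments for finite sequences. For (A1), use $e^y\le1+y+y^2$ on $[-1,1]$, followed by Markov's inequality. For (A2), use $e^{y-y^2}\le1+y$ on $[-\frac12,\frac12]$, which gives $\mathbb E_ie^{\lambda x_i-\lambda^2x_i^2}\le e^{\lambda\mathbb E_ix_i}$.

For (A3), put $B_i=\sum_{j\ge i}x_j/(4\kappa)$. Backward induction gives $\mathbb E_ie^{B_i}\le1+2\mathbb E_iB_i\le3/2$. The inductive step uses
$$e^{B_i}=e^{B_{i+1}}+\big(e^{x_i/(4\kappa)}-1\big)e^{B_{i+1}}$$
and $e^y-1\le4y/3$ on $[0,\frac14]$. ∎

## B Proof of Lemma 5

Condition on the history before the round, which fixes $\mathcal C_t$. Subdivide the cells dyadically. Level-$j$ cells have side $\eta_j/(2k)$, where $\eta_j=2^{-j}\eta_0$, and there are at most $e^{k\iota}4^{kj}$ of them.

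**One pair of candidates.** Fix $c,c'\in\mathcal C_t$ in a common level-$j$ cell. Write $\eta=\eta_j$ and $f=V_c-V_{c'}$. Since $\|\phi\|_1\le k$, we have $|f|\le\eta$ and $|D_c-D_{c'}|\le2\eta$. Put $e=|\phi\cdot u_c|+|\phi\cdot u_{c'}|$. The two candidates share $\alpha$, so for one step,
$$\mathbb E(D_c-D_{c'})^2\le Pf^2-(Pf)^2+2\eta e\le Pf^2-f(s)^2+2\eta|f(s)-Pf|+2\eta e.$$
By (2), $|V_c(s)-PV_c|\le V_c(s)-PV_c+2|\phi\cdot u_c|$, and likewise for $c'$. Define
$$F=2\eta(V_c+V_{c'})-f^2,$$
which takes values in $[0,4\eta]$. Then
$$\mathbb E(D_c-D_{c'})^2\le F(s)-PF+6\eta e.$$

Sum this inequality over the remaining steps of weight $1$ in an episode, starting from any point. The terms in $F$ telescope to at most $4\eta$ in expectation. The terms in $e$ total at most $24\eta k/\epsilon$ by (4). The one fractional step adds at most $4\eta^2$. Hence
$$\Gamma=\sum\omega^2(D_c-D_{c'})^2,$$
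summed over the whole round, satisfies the hypothesis of (A3) with
$$\kappa_j=32\,n\eta_jk/\epsilon.$$
This bound does not involve the number of steps.

Let $y\ge1$. By (A3), $\Gamma\le4\kappa_jy$ except with probability $\frac32\exp(-y)$. Apply (A2) to $\omega\,\sigma(\phi)(D_c-D_{c'})$ with $\lambda=\pm\kappa_j^{-1/2}$, for each of the $k+2$ signs. Except with total probability $(2k+6)\exp(-y)$,
$$\max_\sigma|Z_t^\sigma(c)-Z_t^\sigma(c')|\le5y\sqrt{\kappa_j},\qquad\big|\sqrt{G_t(c)}-\sqrt{G_t(c')}\big|\le\sqrt\Gamma\le5y\sqrt{\kappa_j}.\tag{12}$$

**Chaining.** In every cell of every level that meets $\mathcal C_t$, fix a representative from $\mathcal C_t$. Apply (12), with $y_j=4k\iota(j+1)$, to the representative of each level-$(j+1)$ cell and that of its parent. The total failure probability is at most
$$\sum_{j\ge0}(2k+6)\,4^{k(j+1)}\exp\big(k\iota-4k\iota(j+1)\big)\le\exp(-\iota).$$

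For any $c\in\mathcal C_t$, the representatives of the cells containing $c$ converge to $c$. The round has finitely many steps, so $Z_t^\sigma$ and $G_t$ are continuous in $(v,w)$. The values of $Z_t^\sigma$ and $\sqrt{G_t}$ at $c$ therefore differ from those at its level-$0$ representative by at most
$$\sum_{j\ge0}5y_j\sqrt{\kappa_j}=20k\iota\sqrt{\frac{32n\eta_0k}\epsilon}\sum_{j\ge0}(j+1)2^{-j/2}\le\frac12.$$
The triangle inequality completes the proof. ∎

## C The First Term of Theorem 2

Let $m=k-1$ and $\nu=4\epsilon\le1/4$. Consider one state with actions $a\in\{-1,1\}^m$ and features $(1,a)$. Every action ends the episode, with a Bernoulli reward of mean $\frac12+\nu\,(a\cdot z)/m$. The vector $z$ is uniform on $\{-1,1\}^m$.

Flipping one coordinate of $z$ changes the law of $N$ episodes by a Kullback–Leibler divergence of at most $64N\nu^2/(3m^2)$. If $N\le m^2/(44\nu^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. An action drawn from the output policy then disagrees with $z$ in each coordinate with probability at least $1/4$. Its expected loss is at least $2\nu/4=2\epsilon$.

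An agent that solves the learning problem has expected loss at most $\epsilon+2\nu\delta\le1.8\epsilon$. Hence $N^\star>m^2/(704\epsilon^2)$. ∎

## D Proof of Proposition 3

Let $m=1$, $K=\lfloor(H/16)^{1/3}\rfloor$ and $q=1/K^2$. The states are $s_0$ and the $K$ points of the grid in Section 4.1. From $s_0$, both actions lead to a uniformly drawn grid state with probability $4\epsilon$, and otherwise to $\bot$. At a grid state $y$, the actions are as follows.

- *Try* performs a trial with setting $y$. If the trial neither succeeds nor fails, the agent moves to a uniformly drawn grid state.
- *Pass* gives reward $0$. It ends the episode with probability $1/H$, and otherwise moves the agent to a uniformly drawn grid state.

Every step ends the episode with probability at least $1/H$, so the horizon is at most $H$. The MDP is linear with features $e_a\otimes\chi(s)$, where $\chi(s_0)=(1,0,0,0)$ and $\chi(y)=(0,1,y,y^2)$.

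Consider the policy that tries only at the grid point nearest to $z$. In each step from a uniformly drawn grid state, it succeeds with probability $q/K$. It ends the episode in some other way with probability at most $q/(16K)+1/H\le q/(8K)$. So the optimal success probability after leaving $s_0$ for the grid is at least $3/4$.

The draws of grid states and the coins of passes are independent of $z$. Lemma 1 therefore applies to the sequence of trials. The proof of Theorem 2 now goes through with $n=K^2$. If the output policy never tries, it is not $\epsilon$-optimal, and we continue the process with arbitrary trials. We obtain
$$4\epsilon N+4\ge\frac{\log K^2}{480000},$$
which gives $N=\Omega(\epsilon^{-1}\log H)$ for $H$ above an absolute constant. ∎
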